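\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb R}
\def\K{\mathcal K}
\def\C{\mathcal C}
\def\cov{\mathrm{cov}}

\title{Independence maximises the expected number of internal equilibria in two-strategy games with nonnegatively correlated Gaussian payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Duong, Tran and Han showed that a constant positive correlation between payoffs lowers the expected number of internal equilibria of a random evolutionary game, and suggested that independence promotes diversity. We determine when this principle holds for arbitrary nonnegative correlations between group compositions, in symmetric games with centred Gaussian payoffs of equal variance. For two strategies it is an exact inequality: for every number $d$ of players, the identity is the unique maximiser among all correlation matrices with nonnegative entries. For a fixed number $n\ge3$ of strategies with independent, identically distributed payoff vectors, the inequality fails for all large $d$. It survives at leading order, as the maximum and the independent value are both asymptotic to $(d/2)^{(n-1)/2}$. We also obtain the asymptotics for exponentially and algebraically decaying correlations, which had been left open. Algebraic decay with exponent $\alpha>0$ changes the leading term exactly when $\alpha<n-1$. For two strategies the mean is asymptotic to $\sqrt{\min(\alpha,1)\,d/2}$.
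\end{abstract}

\section{Introduction}
\subsection{Motivation}
An internal equilibrium of an evolutionary game is a state in which all strategies coexist with equal fitness. When payoffs are unknown, one may draw them at random and take the expected number of such states as a measure of the diversity that the interaction supports \cite{GT,HTG}. For independent Gaussian payoffs this number was related to random polynomials in \cite{DH15,DH16}. With two strategies and $d$ players it is asymptotic to $\sqrt{d/2}$ \cite{CDP}.

The payoffs that one strategy earns in different groups are seldom independent. Duong, Tran and Han \cite{DTH} considered two-strategy games in which all pairs of group compositions have the same correlation $r\ge0$. They proved that the expected number of internal equilibria decreases with $r$, and interpreted this as evidence that independence favours diversity. They left open the case of varying correlations, and singled out exponential and algebraic decay. Their interpretation leads to the following question: \textbf{among all patterns of nonnegative correlation, does independence give the largest expected number of equilibria?}

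Slepian's inequality \cite{Sle} compares the maxima of Gaussian vectors with ordered covariances, but it does not compare numbers of zeros. Work on zeros with dependent coefficients has concentrated on the large-degree behaviour of stationary models, such as Kac polynomials \cite{Sam,Mat} and trigonometric polynomials \cite{ADP}. The comparison results in \cite[Theorem 4.1]{DH23} and \cite{Mathis} change the variances or the support, and keep the coefficients independent. We know of no earlier comparison that covers every nonnegative correlation matrix at every degree.

\subsection{Summary of main results}
Consider a symmetric game with $d$ players and $n$ strategies. Each strategy has a vector of payoffs, indexed by the compositions of the group of co-players. Throughout, these $n$ vectors are independent centred Gaussian vectors with a common covariance matrix $C$. Let $\C(n,d)$ be the set of all such matrices with unit diagonal and nonnegative entries, singular ones included. Let $E(C)$ be the expected number of internal equilibria, and let $I$ be the identity matrix.

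Our main result answers the question for two strategies.

\begin{theorem}[Independence is extremal]\label{main}
For every $d\ge2$ and every $C\in\C(2,d)$,
\[
E(C)\le E(I)\le\sqrt{(d-1)/2},
\]
and $E(C)=E(I)$ only if $C=I$.
\end{theorem}

Equivalently, let $\beta_0,\dots,\beta_{d-1}$ be jointly Gaussian and standard. Then any nontrivial pattern of nonnegative correlations strictly reduces the expected number of positive zeros of $\sum_k\beta_k\binom{d-1}{k}y^k$. No stationarity or decay is assumed. Half of the equilibria are stable on average, so independence also uniquely maximises the expected number of stable internal equilibria.

Three natural strengthenings of Theorem \ref{main} are false, as we show in Section \ref{limits}. Negative correlations cannot be allowed. The function $E$ is not decreasing in each entry of $C$. The inequality also fails if $\binom{d-1}{k}$ is replaced by the elliptic weight $\binom{d-1}{k}^{1/2}$. The next theorem shows that the number of strategies matters too, but only at lower order.

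\begin{theorem}[Three or more strategies]\label{multi}
Fix $n\ge3$.
\begin{enumerate}[1)]
\item As $d\to\infty$, $\ \sup_{C\in\C(n,d)}E(C)\sim E(I)\sim(d/2)^{(n-1)/2}$.
\item For every sufficiently large $d$ there is $C\in\C(n,d)$, with just one correlated pair of compositions, such that $E(C)>E(I)$.
\end{enumerate}
\end{theorem}

For two compositions $k,l$, let $\|k-l\|=\frac12\sum_{a=1}^n|k_a-l_a|$. This is the number of co-players who must change strategy to turn $k$ into $l$.

\begin{theorem}[Decaying correlations]\label{decay}
Fix $n\ge2$ and a nonnegative positive definite function $\rho$ on $\{v\in\mathbb Z^n:\sum_av_a=0\}$ with $\rho(0)=1$. Let $C_{kl}=\rho(k-l)$ and $d\to\infty$.
\begin{enumerate}[1)]
\item If $\rho$ is summable, then $E(C)\sim(d/2)^{(n-1)/2}$. This includes $\rho(v)=r^{\|v\|}$ with $0\le r<1$.
\item If $\rho(v)=(1+\|v\|)^{-\alpha}$ with $\alpha>0$, then $E(C)\sim\ell_n(\alpha)(d/2)^{(n-1)/2}$. Here $\ell_n(\alpha)=1$ for $\alpha\ge n-1$. For $\alpha<n-1$ the constant is given by \eqref{ell}, and
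\[
0<\ell_n(\alpha)\le\Big(\frac{\alpha}{n-1}\Big)^{(n-1)/2},\qquad \ell_2(\alpha)=\sqrt\alpha .
\]
\end{enumerate}
\end{theorem}

\subsection{Methodology of the present work}
As in \cite{DH15,DTH}, we start from the Edelman--Kostlan formula \cite{EK}. Nonnegativity of $C$ lets us read its integrand as a covariance of two random group compositions. For two strategies, an integration by parts then bounds $E(C)-E(I)$ by an expression that is linear in the correlations $C_{k,k+1}$ between neighbouring compositions. The main difficulty is to show that all its coefficients are negative, for every $d$. We do this with a Riccati equation for the independent game, which is a form of the connection with Legendre polynomials found in \cite{DH16}.

For more strategies we use the mean composition as a change of variables. When the coefficients are independent, this is the moment map used by Malajovich \cite{Mal} and Mathis \cite{Mathis}.

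\subsection{Organisation of the paper}
Section \ref{model} describes the model. Section \ref{two} proves Theorem \ref{main} and examines its limits. Section \ref{asymp} proves Theorems \ref{multi} and \ref{decay}. Section \ref{concl} lists open questions. Appendix \ref{app} proves two statements about the independent game that are used along the way.

\section{Replicator dynamics}\label{model}
Put $D=d-1$ and $m=n-1$. The compositions of the co-players form the set $\K=\{k\in\mathbb Z_{\ge0}^n:\sum_ak_a=D\}$. When the strategies have frequencies $x=(x_1,\dots,x_n)$, composition $k$ occurs with probability
\[
b_k(x)=\binom Dk x_1^{k_1}\cdots x_n^{k_n},
\]
where $\binom Dk$ is the multinomial coefficient. If strategy $a$ earns $\alpha^a_k$ against $k$, its fitness is $\pi_a(x)=\sum_k\alpha^a_kb_k(x)$. The replicator equation is $\dot x_a=x_a(\pi_a-\sum_bx_b\pi_b)$. Its internal equilibria are the points of the open simplex $\Delta$ where $\pi_1=\dots=\pi_n$.

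The vectors $\alpha^1,\dots,\alpha^n$ are independent with law $N(0,C)$. Using an orthonormal basis of $(1,\dots,1)^\perp$, we may write the equilibrium conditions as the vanishing of $m$ independent copies of $\pi_1$.

For $n=2$ only the differences $\beta_k=\alpha^1_k-\alpha^2_k$ matter. It is then enough that $\beta$ is centred Gaussian with covariance a positive multiple of $C$, so the two strategies may be correlated with each other. The zeros of $\pi_1-\pi_2$ are almost surely simple, by Bulinskaya's lemma. The symmetry $\beta\mapsto-\beta$ exchanges stable and unstable equilibria, so the mean number of stable ones is $E(C)/2$, as in \cite{HTG,DTH}.

For $C\in\C(n,d)$ define
\[
H_C(x)=\sum_{k,l}C_{kl}b_k(x)b_l(x),\qquad \mu_x(k,l)=\frac{C_{kl}b_k(x)b_l(x)}{H_C(x)} .
\]
Since $|\K|\le d^m$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{Hbounds}
d^{-m}\le H_I\le H_C\le1 .
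\end{equation}
Since $C$ has nonnegative entries, $\mu_x$ is a symmetric probability measure on $\K^2$. Let $(K,L)$ have this law, and write $\langle\cdot\rangle$ for its expectation.

We use the coordinates $t_a=\ln(x_a/x_n)$, $1\le a\le m$, and put $t_n=0$. Then $dt=dx/\Pi(x)$, where $\Pi(x)=x_1\cdots x_n$ and $dx=dx_1\cdots dx_m$. Set
\[
\Psi_C(t)=\ln\sum_{k,l}C_{kl}\binom Dk\binom Dl e^{(k+l)\cdot t}=\ln H_C+2D\ln\sum_{a=1}^ne^{t_a}.
\]

\begin{lemma}\label{KR}
Let $\Lambda_C=(\cov(K_a,L_b))_{a,b\le m}$ and $\gamma_n=\pi^{-n/2}\Gamma(n/2)$. The matrix $\Lambda_C$ is positive semidefinite, and the expected number of equilibria in a Borel set $U\subset\Delta$ is
\[
E(C;U)=\gamma_n\int_U\sqrt{\det\Lambda_C}\,dt .
\]
Moreover,
\begin{equation}\label{basic}
4\Lambda_C=\nabla^2\Psi_C-\big(\langle(K_a-L_a)(K_b-L_b)\rangle\big)_{a,b\le m}.
\end{equation}
\end{lemma}
\begin{proof}
Consider $m$ independent copies of a centred Gaussian linear combination of finitely many smooth functions on $\R^m$, with covariance kernel $F(t,t')$ and $F(t,t)>0$. By \cite[Theorem 7.1]{EK}, their common zeros have density
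\[
\gamma_n\det\big(\partial_{t_a}\partial_{t'_b}\ln F(t,t')|_{t'=t}\big)^{1/2}.
\]
The matrix here is the covariance of the gradient of the normalised field. For $F=\sum C_{kl}\binom Dk\binom Dl e^{k\cdot t+l\cdot t'}$ it equals $\Lambda_C$. Finally, $\nabla^2\Psi_C$ is the covariance matrix of $(K_a+L_a)_{a\le m}$, so \eqref{basic} follows from the symmetry of $\mu_x$.
\end{proof}

\section{The expected number of internal equilibria for two strategies}\label{two}
In this section $n=2$. We index compositions by $k=k_1\in\{0,\dots,D\}$ and write $x=x_1$, $t=t_1$. Primes denote derivatives in $t$.

\subsection{Comparison with the independent game}
Define
\[
s=\sqrt{\Lambda_C},\qquad s_0=\sqrt{\Lambda_I},\qquad w=\frac1{s_0},\qquad h=\ln\frac{H_C}{H_I}\ge0,\qquad Q=\langle(K-L)^2\rangle .
\]
By Lemma \ref{KR}, $\pi E(C)=\int_\R s\,dt$ and $4(s^2-s_0^2)=h''-Q$. Hence
\begin{equation}\label{tangent}
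s-s_0=\frac w8(h''-Q)-\frac w2(s-s_0)^2 .
\end{equation}
We shall move the two derivatives from $h$ to $w$. To estimate the result, put
\[
Z=1-\frac{w''}w,\qquad Z_*=\min(Z,1),\qquad W_k=\frac{2w\,b_kb_{k+1}}{H_I},\qquad \Phi=\frac1w\sum_{k=0}^{D-1}C_{k,k+1}W_k .
\]
The functions $w$, $Z$ and $W_k$ do not depend on $C$. Exchanging the strategies shows that $w$ and $Z$ are even and that $W_k(-t)=W_{D-1-k}(t)$.

The first ingredient reduces the problem to neighbouring compositions. It uses the positive semidefiniteness of $C$.

\begin{lemma}\label{lag}
We have $Q\ge\Phi/2$ and $h-Q\le\Phi\min(1/5,\Phi/2)$. If $\Phi=0<h$, then $h<Q$.
\end{lemma}
\begin{proof}
Let $J=K-L$ and $T=e^h$. Then $\mathbb P(J=0)=1/T$ and $\mathbb P(|J|=1)=\Phi/T$. The characteristic function of $J$ is $H_C^{-1}\sum C_{kl}b_kb_le^{i(k-l)\theta}$, which is nonnegative. Fourier inversion gives $\mathbb P(J=j)\le1/T$ for all $j$. Taking $\theta=\pi$ gives $\mathbb P(J\text{ is odd})\le1/2$. Therefore
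\[
\Phi\le2,\qquad T\ge T_0:=\max(1+\Phi,2\Phi).
\]
Separating the cases $|J|=1$ and $|J|\ge2$, we obtain
\begin{equation}\label{Qlow}
Q\ge4-\frac{4+3\Phi}{T}.
\end{equation}
At $T=T_0$ the right side is $\Phi/(1+\Phi)$ if $\Phi\le1$, and $5/2-2/\Phi$ if $1\le\Phi\le2$. In both cases it is at least $\Phi/2$. This proves the first claim.

Adding to $J$ an independent uniform variable on $[-\frac12,\frac12]$ gives a variable with density at most $1/T$. Its second moment is at least $T^2/12$, so $Q\ge(T^2-1)/12$. Thus $h<Q$ when $T\ge8$.

For $T_0\le T\le8$, \eqref{Qlow} gives $h-Q\le g(T):=\ln T-4+(4+3\Phi)/T$. The function $g$ is convex in $\ln T$, and $g(8)<0$. It therefore suffices to bound $g(T_0)$. If $\Phi\le1$, then
\[
g(T_0)=\int_0^\Phi\frac{y\,dy}{(1+y)^2}\le\min\big(\Phi^2/2,\ (\ln2-\tfrac12)\Phi\big),
\]
because the integrand increases on $[0,1]$. If $1\le\Phi\le2$, then $g(T_0)=\ln(2\Phi)+2/\Phi-5/2\le\ln2-\frac12$. Since $\ln2-\frac12<\frac15$, the second claim follows. When $\Phi=0$ we have $g(1)=0$, so $g<0$ on $(1,8]$. This proves the last claim.
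\end{proof}

The second ingredient is a property of the independent game. It is proved in Appendix \ref{appA}.

\begin{proposition}\label{key}
Let $D\ge2$. Then $Z\ge0$, and for $1\le k\le D-2$,
\[
\int_\R Z_*W_k\,dt\ge\frac7{24}\int_\R W_k\,dt ,
\]
both integrals being finite.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
If $D=1$, then $E(C)=\mathbb P(\beta_0\beta_1<0)=\pi^{-1}\arccos C_{01}$, and the theorem is immediate. Let $D\ge2$.

\emph{Integration by parts.} As $t\to-\infty$, expansion in powers of $e^t$ gives
\[
w\sim-w'\sim e^{-t}/D,\qquad h=2DC_{01}e^t+O(e^{2t}),\qquad h'=2DC_{01}e^t+O(e^{2t}).
\]
Thus $wh'-w'h$ tends to $4C_{01}$ at $-\infty$. By symmetry it tends to $-4C_{D-1,D}$ at $+\infty$. From \eqref{tangent},
\begin{equation}\label{ibp}
8\pi\big(E(C)-E(I)\big)\le-4(C_{01}+C_{D-1,D})+\lim_{a\to\infty}\int_{-a}^aw\,[(1-Z)h-Q]\,dt .
\end{equation}
Since $h\ge0$ and $0\le Z_*\le1$, Lemma \ref{lag} yields
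\[
(1-Z)h-Q\le(1-Z_*)(h-Q)-Z_*Q\le\Phi\,\Theta,\qquad
\Theta:=\min\Big(\frac15-\frac7{10}Z_*,\ \frac\Phi2\Big).
\]
The integrand in \eqref{ibp} is therefore at most $\sum_kC_{k,k+1}W_k\Theta$.

\emph{Interior pairs.} For $1\le k\le D-2$, Proposition \ref{key} gives
\[
\int_\R W_k\Theta\,dt\le\Big(\frac15-\frac7{10}\cdot\frac7{24}\Big)\int_\R W_k\,dt=-\frac1{240}\int_\R W_k\,dt .
\]

\emph{The two end pairs.} Put $\lambda=De^t$ and $z=e^{2t}$. Since $b_{k+1}\le\lambda b_k$, we have $\Phi\le2\lambda$, and so $\Theta\le\min(1/5,\lambda)$. Let $P=\sum_k\binom Dk^2z^k$. Then $W_0=2De^t/(s_0P)$, and
\[
s_0^2P^2=\sum_{i<j}(j-i)^2\binom Di^2\binom Dj^2z^{i+j}\ge D^2z\big(1+(D-1)^2z\big).
\]
As $D-1\ge D/2$, this gives $W_0\le2\min(1,2/\lambda)$. Consequently
\[
\int_\R W_0\Theta\,dt\le2\int_0^\infty\min\Big(\frac15,\lambda\Big)\min\Big(1,\frac2\lambda\Big)\frac{d\lambda}\lambda=\frac25(2+\ln10)<2 .
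\]
The same bound holds for $W_{D-1}$, by symmetry.

\emph{Conclusion.} Substituting in \eqref{ibp}, we find
\[
8\pi\big(E(I)-E(C)\big)\ge2(C_{01}+C_{D-1,D})+\frac1{240}\sum_{k=1}^{D-2}C_{k,k+1}\int_\R W_k\,dt .
\]
This proves $E(C)\le E(I)$, strictly if some $C_{k,k+1}$ is positive. If they all vanish and $C\ne I$, then $\Phi=0<h$ everywhere. The integrand in \eqref{ibp} is then negative by Lemma \ref{lag}, and again $E(C)<E(I)$.

\emph{The explicit bound.} Let $v(t)=\cosh(t/2)$. Then $x(1-x)=1/(4v^2)$, $v''=v/4$ and $\int_\R dt/v=2\pi$. By \eqref{basic}, $4s_0^2=D/(2v^2)+(\ln H_I)''$. The function $\ln H_I$ is nonpositive, and both it and its derivative are $O(e^{-|t|})$. Hence
\[
4\int_\R vs_0^2\,dt=\pi D+\frac14\int_\R v\ln H_I\,dt\le\pi D .
\]
The Cauchy--Schwarz inequality gives $(\pi E(I))^2\le2\pi\cdot\pi D/4$, as required.
\end{proof}

\subsection{Monotonicity for stationary correlations}
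Suppose that $C\in\C(2,d)$ has the form $C_{kl}=\rho(|k-l|)$. In this case a simpler argument compares the densities of equilibria pointwise.

Put $u=x(1-x)$. Let $J_N$ be the difference of two independent $\mathrm{Bin}(N,x)$ variables. It is a random walk with steps $-1,0,1$ of probabilities $u,1-2u,u$. Define
\[
M_N=\mathbb E\rho(|J_N|),\qquad R=\mathbb E\rho(|J_{D-1}+1|)/M_{D-1}\ge0 .
\]
Conditioning on one co-player gives $\sum\beta_kb_k=(1-x)g_0+xg_1$. Here $g_0$ and $g_1$ are the Bernstein polynomials of degree $D-1$ with coefficients $\beta_k$ and $\beta_{k+1}$. For $\beta\sim N(0,C)$ they have variance $M_{D-1}$ and correlation $R$. The $x$-derivative of $\sum\beta_kb_k$ is $D(g_1-g_0)$. The density $f$ of equilibria with respect to $dx$ is therefore given by
\begin{equation}\label{stat}
f(x)=\frac D\pi\,\frac{\sqrt{1-R^2}}{1-2u+2uR},\qquad\text{where}\quad 1-2u+2uR=\frac{M_D}{M_{D-1}} .
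\end{equation}

\begin{proposition}\label{mono}
Let $\rho$ and $\tilde\rho$ define matrices in $\C(2,d)$, and suppose that $\tilde\rho(j)=a(j)\rho(j)$ with $a$ nondecreasing. Then $\tilde f\le f$ on $(0,1)$.
\end{proposition}
\begin{proof}
We use total positivity of order two \cite{Kar}. The chain $|J_N|$ has a tridiagonal transition matrix. All its $2\times2$ minors are nonnegative, because $(1-2u)^2\ge2u^2$. Let $p_N$ be the law of $|J_N|$. Induction and the Cauchy--Binet formula show that
\[
\delta_{ij}:=p_{D-1}(i)p_D(j)-p_{D-1}(j)p_D(i)\ge0\qquad(i<j).
\]
Hence $\tilde M_DM_{D-1}-M_D\tilde M_{D-1}=\sum_{i<j}(a(j)-a(i))\rho(i)\rho(j)\delta_{ij}\ge0$. By \eqref{stat}, $\tilde R\ge R$, and so $\tilde f\le f$.
\end{proof}

This recovers the monotonicity theorem of \cite{DTH}. It also shows, for every $d$, that $E$ is nonincreasing in $r$ for $\rho(j)=r^j$, and nondecreasing in $\alpha$ for $\rho(j)=(1+j)^{-\alpha}$.

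\subsection{Limits of the comparison}\label{limits}
\begin{remark}[Negative correlations]
Let $C_{kl}=\cos((k-l)\theta)$ with $0<\theta<\pi$. Then $\sum\beta_kb_k$ is the real part of a complex Gaussian multiple of $(1-x+xe^{i\theta})^D$. Thus $E(C)=D\theta/\pi$, which can be arbitrarily close to the largest possible number of equilibria, $D$.
\end{remark}

\begin{remark}[No entrywise monotonicity]
Let all off-diagonal entries of $C$ equal $1/2$. Let $\tilde C$ be obtained by raising those with $|k-l|=1$ to $3/4$. The spectral measures are $\frac12\delta_0+g(\theta)\frac{d\theta}{2\pi}$, with $g=\frac12$ and $g=\frac12(1+\cos\theta)$ respectively. In both cases $\frac12\le M_{D-1}\to\frac12$, and
\[
M_{D-1}(1-R)=\int_{-\pi}^\pi(1-\cos\theta)(1-2u+2u\cos\theta)^{D-1}g(\theta)\frac{d\theta}{2\pi}\sim\frac{g(0)}{8\sqrt\pi\,(Du)^{3/2}} .
\]
The integral is also $O((Du)^{-3/2})$ uniformly in $x$. Since $u^{-3/4}$ is integrable, \eqref{stat} and dominated convergence give $E(\tilde C)/E(C)\to\sqrt2$.
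\end{remark}

\begin{remark}[Elliptic polynomials]
For $\sum\beta_k\binom Dk^{1/2}y^k$, identity \eqref{tangent} holds with $w=2\cosh t/\sqrt D$, so that $w''=w$. Take a nonzero smooth function $0\le g\le1$ supported in $(\frac14,\frac13)$. Let $C$ be tridiagonal with unit diagonal and
\[
C_{k,k+1}=\frac12\Big(\frac{k+1}{D-k}\Big)^{1/2}g(k/D).
\]
For large $D$ these entries are at most $\frac12$, so $C\in\C(2,d)$.

Now $Q=1-e^{-h}$ and $e^h=1+e^tg_D(e^{2t}/(1+e^{2t}))$, where $g_D$ is the Bernstein polynomial of $g$. The $g_D$ converge to $g$, their derivatives of each fixed order are uniformly bounded, and they vanish to order at least $D/4$ at $0$ and $1$. Thus $h$, $h'$ and $h''$ are $O(e^{-3|t|})$, uniformly for large $D$. Also $|s-s_0|\le w|h''-Q|/4$. Therefore
\[
\int_\R(s-s_0)\,dt=\frac1{4\sqrt D}\int_\R(h-1+e^{-h})\cosh t\,dt+O(D^{-3/2}).
\]
The integral on the right has a positive limit. So for large $D$ these nonnegative correlations increase the expected number of positive zeros.
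\end{remark}

\section{Asymptotic behaviour of $E(C)$}\label{asymp}
We now fix $n\ge2$ and let $d\to\infty$. Let $\nu=\gamma_n\Pi(x)^{-1/2}dx$, the Dirichlet probability measure on $\Delta$ with all parameters $1/2$. Put $\Sigma=(x_a\delta_{ab}-x_ax_b)_{a,b\le m}$. Then
\[
\det\Sigma=\Pi(x),\qquad(\Sigma^{-1})_{ab}=\frac{\delta_{ab}}{x_a}+\frac1{x_n}.
\]

\subsection{A bound for arbitrary nonnegative correlations}
\begin{proposition}\label{upper}
Uniformly over $C\in\C(n,d)$ and Borel sets $U\subset\Delta$,
\[
E(C;U)\le(D/2)^{m/2}\big(\nu(U)+o(1)\big)^{1/2}.
\]
\end{proposition}
\begin{proof}
Let $\xi(t)=\langle K\rangle/D\in\Delta$. Its first $m$ coordinates are $\nabla\Psi_C/(2D)$. Since $\mu_x$ charges every pair $(k,k)$, the matrix $\nabla^2\Psi_C$ is positive definite. Hence $\xi$ is injective and has a positive Jacobian determinant $j(t)$. By \eqref{basic}, $\det\Lambda_C\le(D/2)^mj(t)$. The Cauchy--Schwarz inequality gives
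\begin{equation}\label{CS}
\frac{E(C;U)^2}{(D/2)^m}\le\Big(\gamma_n\int_{\R^m}\frac{j(t)\,dt}{\sqrt{\Pi(\xi)}}\Big)\Big(\gamma_n\int_U\sqrt{\Pi(\xi)}\,dt\Big)\le\int_U\prod_{a=1}^n\sqrt{\frac{\xi_a}{x_a}}\,d\nu .
\end{equation}
Here the first factor is at most $\nu(\Delta)=1$, by the change of variables $t\mapsto\xi$.

By \eqref{Hbounds}, $\mu_x(k,l)\le d^mb_kb_l$. Thus $\xi_a\le d^mx_a$. With $\varepsilon=D^{-1/3}$, Jensen's inequality also gives
\[
e^{\varepsilon D\xi_a}\le\langle e^{\varepsilon K_a}\rangle\le d^m\exp\big(Dx_a(\varepsilon+\varepsilon^2)\big).
\]
Put $\delta=m\ln d/(\varepsilon D)$ and $g(y)=\min(\delta/y,d^m)^{1/2}$. The two bounds imply
\[
\sqrt{\xi_a/x_a}\le\sqrt{1+\varepsilon}+g(x_a),\qquad\text{and}\qquad\int_0^1\frac{g(y)}{\sqrt y}\,dy=\sqrt\delta\Big(2+\ln\frac{d^m}\delta\Big)\to0 .
\]
On the part of $\Delta$ where $x_n$ is the largest coordinate, $g(x_n)\le\sqrt{n\delta}$ and $d\nu\le\gamma_n\sqrt n\prod_{a\le m}x_a^{-1/2}dx_a$. The other parts are symmetric. Expanding the product, we see that $\prod_a(\sqrt{1+\varepsilon}+g(x_a))\to1$ in $L^1(\nu)$. This function depends on neither $C$ nor $U$, so \eqref{CS} proves the claim.
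\end{proof}

\subsection{Exponential and algebraic decay}
The two families in Theorem \ref{decay} are positive definite. Indeed, for $a>0$ the function $e^{-a\|v\|}$ is the characteristic function of a vector of independent Cauchy variables, and $(1+\|v\|)^{-\alpha}$ is a positive mixture of such functions.

\begin{proof}[Proof of Theorem \ref{decay}]
Fix $x\in\Delta$. Using the first $m$ coordinates, define
\[
p=(2D\Sigma)^{-1/2}(K+L-2Dx),\qquad q=(2D\Sigma)^{-1/2}(K-L).
\]
By Lemma \ref{KR},
\[
\frac{E(C;U)}{(D/2)^{m/2}}=\int_UF_D\,d\nu,\qquad F_D(x)=\det\big(\cov(p)-\langle qq^T\rangle\big)^{1/2}.
\]
Proposition \ref{upper} shows that the $F_D$ are uniformly integrable. It remains to find their pointwise limit.

Regard $p$ and $q$ as functions of $(k,l)$. By Stirling's formula, $D^mb_kb_l$ is asymptotic to a constant multiple of $e^{-(|p|^2+|q|^2)/2}$, uniformly for bounded $p,q$. It is also $O(e^{-\kappa(|p|^2+|q|^2)})$ for all $k,l$, with some $0<\kappa<1/2$. All constants may depend on $x$. For fixed $v=k-l$, the sum over $k$ is a Riemann sum in $p$. So for each polynomial $g$, uniformly in $v$,
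\begin{equation}\label{llt}
D^{m/2}\sum_{k-l=v}g(p)\,b_kb_l=a_x\,e^{-|q|^2/2}\,\mathbb Eg(N)+o(1)\,e^{-\kappa|q|^2/2}.
\end{equation}
Here $a_x>0$ is a constant, $N$ is standard normal in $\R^m$, and $q=q(v)$. We now sum \eqref{llt} against the measure $\omega_D=\sum_v\rho(v)\delta_{q(v)}$. The limits of $\omega_D$ below hold against continuous functions with Gaussian decay.

If $\rho$ is summable, $\omega_D$ tends to a positive multiple of $\delta_0$. This covers algebraic decay with $\alpha>m$. If $\alpha=m$, the same holds for $\omega_D/\omega_D(\{|q|\le1\})$. Indeed, the denominator is of order $\ln D$, while each region $|q|\ge\varepsilon$ contributes $O(1)$ against a Gaussian. In these cases $\cov(p)\to I$ and $\langle qq^T\rangle\to0$, so $F_D\to1$.

Let $\alpha<m$. Identify $\R^m$ with $\{v\in\R^n:\sum_av_a=0\}$. Then $D^{(\alpha-m)/2}\omega_D$ tends to a positive multiple of $\|\Sigma^{1/2}q\|^{-\alpha}dq$. Hence $\cov(p)\to I$ and $\langle qq^T\rangle\to T_x$, where
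\begin{equation}\label{ell}
T_x=\frac{\int_{\R^m}qq^T\,\|\Sigma^{1/2}q\|^{-\alpha}e^{-|q|^2/2}\,dq}{\int_{\R^m}\|\Sigma^{1/2}q\|^{-\alpha}e^{-|q|^2/2}\,dq},
\qquad\text{and so}\qquad
\ell_n(\alpha)=\int_\Delta\sqrt{\det(I-T_x)}\,d\nu .
\end{equation}

The matrix $I-T_x$ is positive definite. To see this, note that $\|\Sigma^{1/2}q\|^{-\alpha}$ is a positive mixture of the functions $e^{-a\|\Sigma^{1/2}q\|}$. Each of these is the Fourier transform of a probability density. For a unit vector $e$,
\[
\int_{\R^m}\big(1-(e\cdot q)^2\big)e^{i\theta\cdot q}e^{-|q|^2/2}\,dq=(2\pi)^{m/2}(e\cdot\theta)^2e^{-|\theta|^2/2},
\]
which is positive for almost every $\theta$.

Finally, polar coordinates give $\operatorname{tr}T_x=m-\alpha$, so $\operatorname{tr}(I-T_x)=\alpha$. Therefore $0<\det(I-T_x)\le(\alpha/m)^m$, with equality when $m=1$.
\end{proof}

\subsection{Games with three or more strategies}
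We need a smooth version of the limit for the independent game. It is proved in Appendix \ref{appB}.

\begin{lemma}\label{smooth}
As $D\to\infty$, $\Lambda_I/D\to\Sigma/2$ locally uniformly in $t$, together with all derivatives.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{multi}]
Part 1 follows from Proposition \ref{upper} with $U=\Delta$ and Theorem \ref{decay} with $C=I$.

For part 2, define
\[
\Xi(x)=\frac{n(n-2)}4+\frac14\sum_{a=1}^n\frac1{x_a}-\frac1{x_1}-\frac1{x_2}.
\]
Since $n\ge3$, we can choose $x^*\in\Delta$ with $\Xi(x^*)>0$, by taking $x_3^*$ small. Choose $k\in\K$ with $k/D\to x^*$. Put $v=e_1-e_2$ and $l=k+v$. For $0\le\varepsilon\le1$, let $C^\varepsilon\in\C(n,d)$ differ from $I$ only in the entries $C^\varepsilon_{kl}=C^\varepsilon_{lk}=\varepsilon$. We show that $E(C^\varepsilon)$ has a positive derivative at $\varepsilon=0$ when $D$ is large.

Let $g=2b_kb_l/H_I$, so that $H_{C^\varepsilon}=H_I(1+\varepsilon g)$. Let $V=\partial_\varepsilon\sqrt{\det\Lambda_{C^\varepsilon}}\,|_{\varepsilon=0}$. Fix a small closed ball $U\subset\Delta$ around $x^*$ on which $\Xi>0$.

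\emph{Away from $x^*$.} Let $S_\varepsilon$ be the $n\times n$ matrix $\langle KL^T\rangle$ for $C^\varepsilon$. Since $\sum_aK_a=\sum_aL_a=D$, a Schur complement gives $\det S_\varepsilon=D^2\det\Lambda_{C^\varepsilon}$. Also $(1+\varepsilon g)S_\varepsilon=S_0+\frac12\varepsilon g(kl^T+lk^T)$. Hence
\begin{equation}\label{far}
V=\tfrac12\,g\,\big(k^TS_0^{-1}l-n\big)\sqrt{\det\Lambda_I}.
\end{equation}
For $y\in\R^n$, the bound $H_I\le1$ and Parseval's identity give
\[
y^TS_0y\ge\sum_{j\in\K}(y\cdot j)^2b_j^2=D^2\int_{[-\pi,\pi]^n}\Big|\sum_ay_ax_ae^{i\theta_a}\Big|^2\Big|\sum_ax_ae^{i\theta_a}\Big|^{2D-2}\frac{d\theta}{(2\pi)^n}.
\]
On the cube $|\theta_a|\le1/D$ the second factor is bounded below by a positive constant. The mean of the first factor over this cube is at least the variance of the sum, which is of order $D^{-2}\sum_ay_a^2x_a^2$. The operator norm of $S_0^{-1}$ is therefore at most $D^{O(1)}/\min_ax_a^2$.

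Now $b_k/x_a=(D/k_a)b_{k-e_a}$, where $b_{k-e_a}$ is a multinomial probability for $D-1$ trials. The same holds for $l$. So for each large $D$, both $g$ and $gS_0^{-1}$ are bounded on $\Delta$, which justifies differentiating $E(C^\varepsilon)$ under the integral. By Hoeffding's inequality, both are exponentially small in $D$, uniformly outside $U$. By \eqref{far} and part 1, so is $\int_{\Delta\setminus U}|V|\,dt$.

\emph{Near $x^*$.} Put $A=\sqrt{\det\Lambda_I}\,\Lambda_I^{-1}$ and $\partial_a=\partial/\partial t_a$. By \eqref{basic},
\[
8V=\sum_{a,b\le m}A_{ab}\,(\partial_a\partial_bg-v_av_bg).
\]
Let $0\le\chi\le1$ be smooth, compactly supported in $\Delta$, and equal to $1$ near $U$. Integration by parts gives
\begin{equation}\label{near}
8\int\chi V\,dt=\int g\,\Big[\sum_{a,b\le m}\partial_a\partial_b(\chi A_{ab})-\chi\sum_{a,b\le m}A_{ab}v_av_b\Big]dt .
\end{equation}
By Lemma \ref{smooth}, $(D/2)^{1-m/2}A\to\sqrt\Pi\,\Sigma^{-1}$ in $C^2$ on the support of $\chi$. Put $\partial_n=-\sum_{a\le m}\partial_a$. Then $\partial_ax_b=x_b(\delta_{ab}-x_a)$ for all $a,b\le n$, and
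\[
\sum_{a,b\le m}\partial_a\partial_b\big(\sqrt\Pi\,(\Sigma^{-1})_{ab}\big)=\sum_{a=1}^n\partial_a^2\frac{\sqrt\Pi}{x_a}=\sqrt\Pi\,\sum_{a=1}^n\frac{1+n(n-2)x_a^2}{4x_a}.
\]
Moreover $\sum_{a,b\le m}(\Sigma^{-1})_{ab}v_av_b=1/x_1+1/x_2$. On $U$, the bracket in \eqref{near} is thus $(D/2)^{m/2-1}(\sqrt\Pi\,\Xi+o(1))$, which is positive for large $D$. Outside $U$ the bracket is polynomially bounded and $g$ is exponentially small.

Finally, Stirling's formula gives $b_kb_l\ge D^{-O(1)}$ within distance $1/D$ of $k/D$, so $\int_Ug\,dt\ge D^{-O(1)}$. The positive contribution of $U$ dominates the exponentially small terms. Hence $\int V\,dt>0$ for large $D$, and $E(C^\varepsilon)>E(I)$ for small $\varepsilon>0$.
\end{proof}

\section{Conclusion}\label{concl}
For centred Gaussian payoffs of equal variance, the suggestion of \cite{DTH} holds exactly in two-strategy games. Every nontrivial pattern of nonnegative correlation reduces the expected number of internal equilibria, and of stable ones, at every group size. With more strategies and large groups, a suitably placed correlation can raise the expected number, but only by a vanishing fraction. A summable stationary correlation leaves the leading term unchanged, while slow algebraic decay reduces it by a constant factor. Two questions remain.

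\textit{Stationary correlations with many strategies.} The example in Theorem \ref{multi} is not stationary. We do not know whether $E(C)\le E(I)$ holds for all $n$ and $d$ when $C_{kl}=\rho(k-l)\ge0$.

\textit{Other payoff distributions.} Our proofs rely on the Gaussian formula of Lemma \ref{KR}. It would be interesting to know which notion of positive dependence, if any, gives a similar comparison for other laws.

\section{Appendix: detailed proofs and computations}\label{app}
\subsection{Proof of Proposition \ref{key}}\label{appA}
Here $n=2$, $C=I$ and $D\ge2$. The range $1\le k\le D-2$ is invariant under $k\mapsto D-1-k$. By symmetry it is therefore enough to prove both assertions on the half-line $t<0$. On this half-line define $c$, $\sigma$ and $\chi>0$ by
\[
c=\cosh\chi=-\coth t,\qquad\sigma=\sinh\chi=-1/\sinh t .
\]
Then $c'=\sigma^2$, $\sigma'=c\sigma$ and $\chi'=\sigma$.

\medskip
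\emph{Step 1: a differential equation.} The variable $K=L$ has law proportional to $\binom Dk^2z^k$, where $z=e^{2t}$. Let $\kappa$ be its mean. Its variance is $s_0^2=\kappa'/2$. The identity $(k+1)\binom D{k+1}=(D-k)\binom Dk$ gives $\langle K^2\rangle=z\langle(D-K)^2\rangle$. Put $Y=D(c-1)+2\kappa>0$. Since $c=(1+z)/(1-z)$, these relations become
\[
4s_0^2=D^2\sigma^2-Y^2,\qquad Y'=D\sigma^2+4s_0^2 .
\]
We may therefore write $Y=D\sigma\tanh\psi$ with $\psi>0$, and then
\[
w=\frac{2\cosh\psi}{D\sigma},\qquad\psi'=D\sigma+\sigma\cosh^2\psi-c\sinh\psi\cosh\psi .
\]
Introduce
\[
\varphi=2\psi-\chi,\qquad G=\cosh\varphi,\qquad A=\sinh\varphi,\qquad B=\frac{G-c}2,\qquad\zeta=A-D\sigma .
\]
The equation for $\psi$ becomes
\begin{equation}\label{ode}
\varphi'=2D\sigma-A=A-2\zeta .
\end{equation}
Differentiating $B$ and $\zeta$, and using $A^2-\sigma^2=G^2-c^2$, we get
\begin{equation}\label{system}
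B'=B(G+c)-A\zeta,\qquad\zeta'=2AB-(2G-c)\zeta .
\end{equation}

\medskip
\emph{Step 2: formulas for $Z$ and $W_k$.} Since $2\psi=\varphi+\chi$,
\[
\tanh\psi=\frac{A+\sigma}{G+c},\qquad\sinh2\psi=cA+G\sigma,\qquad2\sinh^2\psi=Gc+A\sigma-1 .
\]
By \eqref{ode}, $2\psi'=(2D+1)\sigma-A=A+\sigma-2\zeta$. Differentiating the first expression gives $2\psi''=c(2\psi'+A)-G(2\psi'-\sigma)$. Equivalently,
\[
\psi''-2c\psi'=\tfrac12\sinh2\psi-(G+c)\psi' .
\]
As $(1/\sigma)'=-c/\sigma$ and $(1/\sigma)''=1/\sigma$, we obtain
\begin{align*}
\frac{w''}w-1&=\psi'^2+(\psi''-2c\psi')\tanh\psi=\psi'^2-(A+\sigma)\psi'+\sinh^2\psi\\
&=\zeta^2-\tfrac14(A+\sigma)^2+\tfrac12(Gc+A\sigma-1)=\zeta^2-\tfrac14(G-c)^2 .
\end{align*}
Thus
\begin{equation}\label{Z}
Z=B^2-\zeta^2 .
\end{equation}

Next, $(\ln W_k)'=2k+1-2\kappa+w'/w$. Here $2\kappa=D\sigma\tanh\psi-D(c-1)$ and $w'/w=-c+\psi'\tanh\psi$. Since
\[
(D\sigma-\psi')\tanh\psi=\frac{A-\sigma}2\cdot\frac{A+\sigma}{G+c}=B,
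\]
we conclude that
\begin{equation}\label{W}
(\ln W_k)'=2k+(D-1)(c-1)-B .
\end{equation}
The left side is bounded near $t=0$, so $B\to\infty$ as $t\uparrow0$.

\medskip
\emph{Step 3: a priori bounds.} As $t\to-\infty$, we have $\sigma\sim2e^t$ and $Y\sim2D(D+1)e^{2t}$. Hence $\chi\sim\sigma$ and $\varphi\sim D\sigma$. In particular $B,\zeta\to0$, and $\varphi>\chi$ near $-\infty$. At any point where $\varphi=\chi$, \eqref{ode} would give $(\varphi-\chi)'=(2D-2)\sigma>0$. So there is no first such point. Thus $\varphi>\chi$ and $B>0$ throughout.

Let $q=\tanh(\varphi/2)$. Then $A=q(G+1)$, $qA=G-1$ and $q'=q-2\zeta/(G+1)$. From \eqref{system},
\begin{align*}
(B-\zeta)'+(2G-c-A)(B-\zeta)&=3B(G-A)>0,\\
(\zeta-qB)'+\Big(2B+1-\frac{2B}{G+1}\Big)(\zeta-qB)&=\frac{2qB^2}{G+1}>0 .
\end{align*}
Both coefficients on the left are positive. So $B-\zeta$ and $\zeta-qB$ are increasing wherever they are negative. Since they tend to $0$ at $-\infty$, they are never negative. Therefore $qB\le\zeta\le B$, and \eqref{Z} gives
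\[
0\le Z\le B^2 .
\]
This proves the first assertion of the proposition.

Put $X=BG-A\zeta$ and $y=Z/B^2\in[0,1]$. Equations \eqref{system} and \eqref{Z} give
\begin{equation}\label{BZ}
B'=cB+X,\qquad Z'=6BX-2(4B+c)Z .
\end{equation}
We also have
\begin{equation}\label{X}
\frac B2\Big(\frac1G+Gy\Big)\le X\le B .
\end{equation}
The upper bound is equivalent to $\zeta\ge qB$. The lower bound follows from $2A\zeta\le\frac BGA^2+\frac GB\zeta^2$. Finally, \eqref{BZ} and \eqref{X} imply
\begin{equation}\label{G}
G'=2B'+c^2-1\le(c+1)(G-1).
\end{equation}

\medskip
\emph{Step 4: an auxiliary function.} Define
\[
\eta=\eta_1+\eta_2,\qquad\eta_1=\frac{Z_*}{3B},\qquad\eta_2=\frac1{3G}.
\]
The function $\eta$ is positive and locally Lipschitz. It is bounded, since $Z_*\le\sqrt Z\le B$, and it tends to $0$ as $t\uparrow0$. We claim that, almost everywhere,
\begin{equation}\label{cert}
Z_*+\eta'+(2c-B)\eta\ge\frac7{24}.
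\end{equation}

Write $L_1=Z_*+\eta_1'+(2c-B)\eta_1$. Where $Z<1$, we use \eqref{BZ}, then \eqref{X} and $2B=G-c$, to get
\[
L_1=X\Big(2-\frac y3\Big)-By\Big(2B+\frac c3\Big)\ge\frac BG+\frac{By}6\Big(4c-\frac1G-Gy\Big).
\]
Here $Gy=cy+2Z/B\le c+2$. The last bracket is thus at least $3c-3\ge0$. Where $Z\ge1$, we have $Z_*'=0$ almost everywhere, and
\[
L_1=\frac23+\frac{c-X/B}{3B}\ge\frac23>\frac BG .
\]
In both cases $L_1\ge B/G$.

By \eqref{G},
\[
L_2:=\eta_2'+(2c-B)\eta_2\ge\frac1{3G}\Big(c-1-B+\frac{c+1}G\Big).
\]
Adding the two bounds and using $2B+c=G$ and $c\ge1$, we obtain
\[
L_1+L_2\ge\frac13\Big(1-\frac1G+\frac2{G^2}\Big)=\frac7{24}+\frac23\Big(\frac1G-\frac14\Big)^2 .
\]
This proves \eqref{cert}.

\medskip
\emph{Step 5: integration.} Let $1\le k\le D-2$, so that $D\ge3$. By \eqref{W}, $(\ln W_k)'\ge2c-B$. Hence \eqref{cert} gives
\[
(\eta W_k)'\ge\Big(\frac7{24}-Z_*\Big)W_k\qquad\text{almost everywhere on }(-\infty,0).
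\]
As $t\to-\infty$ we have $W_k=O(e^{2kt})$. So $W_k$ is integrable, and $\eta W_k$ tends to $0$ at both ends of the half-line. Integrating the last inequality proves the proposition. \qed

\subsection{Proof of Lemma \ref{smooth}}\label{appB}
We use a zero-free region, in the manner of Yang and Lee \cite{YL}. Let $F(y)=\sum_{j\ge0}y^j/(j!)^2$. The product formula for the Bessel function $J_0$, whose zeros are real \cite[Chapter XV]{Wat}, gives $F(y)=\prod_i(1+y/r_i)$ with all $r_i>0$.

The function $e^{\Psi_I(t)}/(D!)^2$ is the coefficient of $y^D$ in $\prod_{a=1}^nF(ye^{2t_a})$. It is therefore a locally uniform limit of elementary symmetric polynomials of degree $D$ in finitely many of the numbers $e^{2t_a}/r_i$. On the tube $\Omega=\{t\in\mathbb C^m:|\operatorname{Im}t_a|<\pi/4\text{ for all }a\}$, these numbers have positive real part.

An elementary symmetric polynomial of degree $D$ in $N\ge D$ numbers $z_j$ with positive real part does not vanish. Indeed, it is a positive multiple of the derivative of order $N-D$ of $\prod_j(y+z_j)$ at $y=0$. By the Gauss--Lucas theorem, all zeros of that derivative have negative real part. Hurwitz's theorem now shows that $e^{\Psi_I}$ has no zero in $\Omega$. So $\Psi_I$ extends holomorphically to this convex set.

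The functions $e^{\Psi_I/D}$ are bounded in modulus by $(\sum_a|e^{t_a}|)^2$. By \eqref{Hbounds}, they converge to $(\sum_ae^{t_a})^2$ for real $t$. Montel's theorem and the identity theorem give locally uniform convergence on $\Omega$, and hence convergence of all derivatives. Therefore
\[
\frac{\Lambda_I}D=\frac{\nabla^2\Psi_I}{4D}\longrightarrow\frac12\nabla^2\ln\sum_{a=1}^ne^{t_a}=\frac\Sigma2
\]
locally uniformly on $\R^m$, together with all derivatives. \qed

\end{document}
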